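# Binscatter with Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binned scatter plots are often drawn after controlling for fixed effects that absorb most of the variation in the regressor. We determine what the covariate-adjusted binscatter estimates in this case. Its slope is the true slope times an explicit factor below one, which depends on the size of within-unit moves relative to the local bin width. With quantile bins this factor varies with the density of the regressor, and a straight line can be drawn as the regressor's distribution function. We find the exact worst-case order of the integrated mean squared error and show that the cube-root rule for the number of bins can be inconsistent. A linear spline on quantile bins attains the minimax rate without knowledge of the amount of within variation. It also gives uniform confidence bands that remain valid however small that variation is.

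## Introduction

A binned scatter plot, or binscatter, summarizes the relation between an outcome $y$ and a regressor $x$ by one point per quantile bin of $x$. Without controls each point is a bin average. Coarse bins then lose detail, but they preserve the slope of a linear relation.

Controls make matters harder. Cattaneo, Crump, Farrell, and Feng (2024, CCFF hereafter) show that residualizing $y$ and $x$ before binning can distort the shape and the support of the regression function. They recommend regressing $y$ on the bin indicators and the controls jointly. Their theory assumes a fixed number of controls whose variance given $x$ is nonsingular. In applications the controls are often fixed effects, and each unit may visit only a small part of the support of $x$. Residualizing compresses the support most in this case, but the case lies outside the theory.

CCFF's running example, on taxes and innovation, suggests that it deserves study. The controls absorb most of the variation in the tax rate (their Figure 2(b)). With five bins, the corrected estimates are similar to one another and a horizontal line cannot be rejected (Figure 5(a)). With a linear spline on eleven bins, the same data reject every horizontal line (Figure 5(b)). Averaging over quintiles does not flatten a line, but could averaging with fixed effects do so? More generally, what does the corrected binscatter estimate when units move little relative to the bins?

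In this paper we answer that question for $n$ units, $J$ bins, and within-unit moves of order $\delta$.

1. The binscatter multiplies the slope at each point by an explicit attenuation factor. The factor depends on the density of $x$, so the shape changes as well as the scale. Linear functions can appear curved, and strictly concave functions can appear strictly convex.
2. The worst-case squared bias has exact order $J^{-2}+\min\{1,(J\delta)^{-4}\}$. The usual choice $J\asymp n^{1/3}$ loses its rate when $\delta\ll n^{-1/6}$ and is inconsistent when $\delta\lesssim n^{-1/3}$.
3. For $\delta\gtrsim n^{-1/2}$ the minimax rate is $n^{-4/5}+(n\delta^2)^{-1}$. The linear-spline binscatter attains it with a number of bins that does not depend on $\delta$.
4. Spline confidence bands with within-transformed, clustered standard errors are valid with no restriction on $\delta$.

After reviewing related work, we describe the attenuation in Section 1, the choice of $J$ in Section 2, and confidence bands in Section 3. Section 4 states the assumptions and theorems, and Section 5 concludes. The Appendix contains the proofs.

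### Related Literature

The theory of binscatter is due to CCFF, who extend it to nonlinear models in Cattaneo et al. (2026). Nonparametric regression with unit effects is studied by Baltagi and Li (2002) and Henderson, Carroll, and Li (2008), and uniform bands are constructed by Yang, Yang, and Li (2017). These papers hold the law of the regressor fixed, which corresponds to $\delta\asymp1$. Attenuation is then of higher order and does not appear in the limit.

Griliches and Hausman (1986) showed that the within transformation magnifies measurement error. Halkiewicz (2026) studies classical measurement error in linear regression with vanishing within variation. Our mechanism is related, but the error is created by the estimator, is a function of $x$, and acts locally. Other biases from binning arise from trends correlated with baseline exposure (Jones et al., 2026) and from coarsened confounders (Liu, 2026). Neither is present in our model. Jochmans and Weidner (2019) relate the precision of fixed-effect regressions to the connectivity of a graph, and our variance formula has the same interpretation, with bins as vertices.

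The closest mathematical work is in numerical analysis. The population within criterion is a nonlocal Dirichlet form, and binscatter is a finite element method for it. Tian and Du (2013, 2014) showed that piecewise constant elements can converge to a wrong local limit when the interaction range is proportional to the mesh size, while continuous piecewise linear elements converge to the right one. Their 2013 paper computes the wrong limit for uniform meshes and translation-invariant kernels, which is a deterministic counterpart of our factor. Meng and Shi (2024) give error bounds relative to the local limit. We allow random nonuniform bins and location-dependent kernels, and we obtain matching risk bounds and confidence bands uniformly in $\delta$. Our bias bound adapts the classical Aubin–Nitsche duality argument.

## 1. Canonical Binscatter and Fixed Effects

We observe
$$
y_{it}=\mu(x_{it})+\alpha_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
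$$
where $T\ge2$ is fixed and $x_{it}\in[0,1]$. The effects $\alpha_i$ are unrestricted. As in CCFF, the target is the regression function at the average of the controls, $\Upsilon(x)=\mu(x)+\bar\alpha$.

Let $\tau_0=0$ and $\tau_J=1$. For $0<j<J$, let $\tau_j$ be the $\lfloor nTj/J\rfloor$-th pooled order statistic. The bins are $\mathcal B_j=[\tau_{j-1},\tau_j)$, with the last one closed. Let $\mathcal S_0$ be the step functions on these bins and $\mathcal S_1$ the continuous piecewise linear functions. For $p\in\{0,1\}$, define
$$
(\widehat\mu_p,\widehat\alpha)\in\arg\min_{g\in\mathcal S_p,\ a\in\mathbb R^n}\sum_{i,t}\big(y_{it}-g(x_{it})-a_i\big)^2,
\qquad
\widehat\Upsilon_p(x)=\widehat\mu_p(x)+\frac1n\sum_i\widehat\alpha_i .
$$
The *canonical binscatter* $\widehat\Upsilon_0$ gives the dots that CCFF recommend plotting. The *spline binscatter* $\widehat\Upsilon_1$ is the estimator on which they center their bands. It is not obtained by joining the dots.

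### 1.1 The Attenuation Factor

A heuristic calculation explains the result. Take $T=2$, $\mu(x)=\theta x$, and bins of equal width. Suppose a unit moves by $d$ bin widths from a uniformly distributed position within its bin. The signed number $N$ of cutoffs it crosses is one of the two integers adjacent to $d$, and has mean $d$. Its second moment is
$$
\psi(d)=d^2+\{d\}(1-\{d\})=\sum_{l\in\mathbb Z}(|d|-|l|)_+ ,
$$
where $\{d\}$ is the fractional part. Fitting a regular staircase amounts to regressing $\theta d$ on $N$, which gives the slope $\theta\,\mathbb E[d^2]/\mathbb E[\psi(d)]$. A unit that barely crosses a cutoff is treated as having moved a whole bin, although its outcome has barely changed.

Now let $f$ be the density of $x$, and let moves near $u$ be distributed as $\delta Z$, where $|Z|\le1$. Write $\mathbb E_u$ for expectation over $Z$. Quantile bins near $u$ have width about $1/(Jf(u))$. Theorem 1 shows that, up to its level, the canonical binscatter estimates
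$$
G_n(x)=\int_0^x A\big(J\delta f(u),u\big)\,\mu'(u)\,du,
\qquad
A(\lambda,u)=\frac{\lambda^2\,\mathbb E_u[Z^2]}{\mathbb E_u[\psi(\lambda Z)]}. \tag{1}
$$
The factor $A$ lies strictly between zero and one, and tends to one as $\lambda\to\infty$. For $\lambda\le1$ it equals $\lambda\,\mathbb E_u[Z^2]/\mathbb E_u|Z|$.

### 1.2 An Example

Let $x_{it}$ equal $\xi_i+\delta u_{it}$, reflected at $0$ and $1$. Here $\xi_i$ has a positive Lipschitz density $f$ on $[0,1]$, with distribution function $F$. The $u_{it}$ are uniform on $[-1/2,1/2]$, independent of each other and of $\xi_i$. Then $Z$ is triangular, so $A=\lambda/2$ for $\lambda\le1$ and $A=\lambda^2/(1+\lambda^2)$ for integer $\lambda$.

Suppose $f$ is uniform and $\delta=0.1$, so the within standard deviation is about a tenth of the total. Formula (1) then retains 80% of the slope with twenty bins, 50% with ten, and 25% with five.

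If $f$ is not uniform, the shape changes too. When $J\delta\sup f\le1$,
$$
G_n(x)=\frac{J\delta}{2}\int_0^x\mu'(u)\,dF(u).
$$
Thus the line $\theta x$ is drawn as $(\theta J\delta/2)F(x)$, and a bell-shaped density turns it into an S-curve. If $f(u)\propto(1+u)^2$, the strictly concave function $\log(1+x)$ is drawn as a strictly convex parabola.

The distortion of a line can be computed in any application, with any controls. By linearity of least squares, when $\mu$ has constant slope $\theta$, the expected plot given the regressors is, up to its level, $\theta$ times the covariate-adjusted binscatter of $x$ on itself. That plot should be close to the 45-degree line.

## 2. The Number of Bins

Let $\mathbf X$ collect the regressors, and let $\mathsf{IMSE}_p=\int_0^1\mathbb E[(\widehat\Upsilon_p(x)-\Upsilon(x))^2\mid\mathbf X]\,dx$. Theorem 2 shows that the worst-case order of $\mathsf{IMSE}_0$ is
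$$
\frac1{J^2}+\min\Big\{1,\frac1{(J\delta)^4}\Big\}+\frac Jn+\frac{\min\{1,J\delta\}}{n\delta^2}. \tag{2}
$$
The first and third terms give the usual cube-root rule. The second is attenuation. The fourth is the cost of comparing distant values of $x$ through a chain of short moves.

Consistency requires $J\delta\to\infty$, so a typical unit must cross many cutoffs. The best rate is attained by $J\asymp\max\{n^{1/3},\,n^{1/4}\delta^{-1/2}\}$. Less within variation therefore calls for *more* bins, even though the estimates become noisier. The spline has no attenuation term. The table gives the orders of the IMSE when $\delta=n^{-\kappa}$.

| $\kappa$ | Canonical, $J\asymp n^{1/3}$ | Canonical, best $J$ | Spline, $J\asymp n^{1/5}$ (minimax) |
|---|---|---|---|
| $[0,1/10]$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-4/5}$ |
| $[1/10,1/6]$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{2\kappa-1}$ |
| $[1/6,1/3]$ | $n^{4\kappa-4/3}$ | $n^{2\kappa-1}$ | $n^{2\kappa-1}$ |
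| $[1/3,1/2)$ | $1$ | $n^{2\kappa-1}$ | $n^{2\kappa-1}$ |

## 3. Confidence Bands

The variance formula in CCFF's theory omits the controls and has order $J/n$. Here the variance of $\widehat\Upsilon_1(x)$ has order $(J+\delta^{-2})/n$, so the controls must enter the standard error.

Let $\mathbf b(x)$ collect the $J$ hat functions centered at $\tau_1,\dots,\tau_J$, and let $\mathbf l(x)$ be $\mathbf b(x)$ minus its pooled sample mean. Let $\widetilde{\mathbf B}_i$ be the $T\times J$ matrix with rows $\mathbf b(x_{it})'$, demeaned within unit $i$. Let $\widehat{\boldsymbol\varepsilon}_i$ be that unit's vector of spline residuals. Set
$$
\widehat{\mathbf Q}=\sum_i\widetilde{\mathbf B}_i'\widetilde{\mathbf B}_i,\qquad
\widehat{\boldsymbol\Sigma}=\sum_i\widetilde{\mathbf B}_i'\widehat{\boldsymbol\varepsilon}_i\widehat{\boldsymbol\varepsilon}_i'\widetilde{\mathbf B}_i,\qquad
\widehat s(x)^2=\mathbf l(x)'\widehat{\mathbf Q}^{-1}\widehat{\boldsymbol\Sigma}\widehat{\mathbf Q}^{-1}\mathbf l(x).
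$$
For an independent standard Gaussian vector $\mathbf N$, let $\widehat{\mathfrak c}$ be the $(1-\gamma)$-quantile, given the data, of $\sup_x|\mathbf l(x)'\widehat{\mathbf Q}^{-1}\widehat{\boldsymbol\Sigma}^{1/2}\mathbf N|/\widehat s(x)$. The band is
$$
\widehat I(x)=\big[\widehat\Upsilon_1(x)\pm\widehat{\mathfrak c}\,\widehat s(x)\big].
$$
Theorem 3 shows that it is valid for every sequence $\delta$ when, for example, $J\asymp n^{1/3}$. With this standard error, CCFF's robust bias correction therefore survives even when the estimator it corrects is inconsistent. The dots may then lie outside a valid band.

The spline's bias is also small under arbitrary controls, by the usual series argument (as in Newey, 1997). Consider any partially linear model with an intercept, $N$ observations, and conditional error covariance at least $\sigma^2\mathbf I$. If identified, the spline estimate at $x$ has the form $\mathbf a'\mathbf y$, and it is unbiased when $\mu\in\mathcal S_1$. Its weights sum to one, so $\sqrt N\|\mathbf a\|\ge1$. If $r$ is the error of linear interpolation of $\mu$, the bias is at most $2\sqrt N\|\mathbf a\|\sup|r|$, while the standard deviation is at least $\sigma\|\mathbf a\|$. Their ratio is at most
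$$
\frac{\sqrt N}{4\sigma}\,\sup|\mu''|\,\max_j|\mathcal B_j|^2,
$$
which vanishes for bins of width $O(N^{-1/3})$.

## 4. Theoretical Results

The law of the data, the function $\mu$, and the deterministic numbers $J\ge2$ and $\delta\in(0,1]$ may depend on $n$. The constants $0<c\le1\le C$ and $M>0$ do not. Let $\mathcal M$ be the class of functions with $|\mu'|\le M$ whose derivative is $M$-Lipschitz.

**Assumption 1.** The vectors $(\mathbf x_i,\boldsymbol\varepsilon_i)$ are i.i.d. across units, and $\mu\in\mathcal M$. The errors satisfy $\mathbb E[\boldsymbol\varepsilon_i|\mathbf x_i]=0$, $\mathbb V[\boldsymbol\varepsilon_i|\mathbf x_i]\succeq c\mathbf I$, and $\mathbb E[\|\boldsymbol\varepsilon_i\|^4|\mathbf x_i]\le C$. For a uniformly drawn ordered pair of periods $s\ne t$, the pair $(x_{is},x_{it})$ has a density $k$ on $[0,1]^2$ with
$$
c\,\delta^{-1}\mathbf 1\{|u-v|\le c\delta\}\le k(u,v)\le C\delta^{-1}\mathbf 1\{|u-v|\le\delta\}.
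$$

The density $k$ is symmetric by construction. The assumption allows heteroskedasticity and serial correlation. Theorem 1 also needs the moves to have a local limit.

**Assumption 2.** We have $\delta\to0$. There are a continuous positive density $f$ on $[0,1]$ and symmetric densities $q(\cdot|u)$ on $[-1,1]$, with $u\mapsto q(\cdot|u)$ continuous from $[0,1]$ to $L^1$, such that
$$
\int_{-1}^1\big|\delta k(u,u+\delta z)-f(u)q(z|u)\big|\,dz\to0
$$
uniformly on compact subsets of $(0,1)$.

In (1), $Z$ has density $q(\cdot|u)$. Theorem 2 instead needs the average move to be of second order away from the boundary.

**Assumption 3.** The function $d(u)=\int(v-u)k(u,v)\,dv$ satisfies $|d(u)|\le C\delta^2$ on $[C\delta,1-C\delta]$.

The design of Section 1.2 satisfies these conditions when $\delta\to0$. Given $\xi_i$, the density of $x_{it}$ lies between $1/\delta$ and $3/\delta$ within distance $\delta/2$ of $\xi_i$ and vanishes elsewhere, which gives the bounds on $k$. For $u\in[2\delta,1-2\delta]$ we have $\delta k(u,u+\delta z)=(1-|z|)_+(f(u)+O(\delta))$, which gives Assumptions 2 and 3.

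We impose the side condition
$$
J^2\log J/n\to0,\qquad\text{and, when }p=0,\quad n\delta/\log n\to\infty. \tag{3}
$$
The estimator $\widehat\Upsilon_p$ is then unique with probability approaching one (w.p.a. 1).

**Theorem 1 (Attenuation).** *Let Assumptions 1 and 2 and condition (3) hold.*

*(a) If $J\to\infty$, then*
$$
\sup_{x\in[0,1]}\Big|\mathbb E\big[\widehat\Upsilon_0(x)-\widehat\Upsilon_0(0)\,\big|\,\mathbf X\big]-G_n(x)\Big|=o_{\mathbb P}\big(\min\{1,J\delta\}\big).
$$
*If also $n\delta^2\to\infty$, then $\widehat\Upsilon_0-\widehat\Upsilon_0(0)-G_n\to0$ in probability, pointwise and in $L^2$.*

*(b) If $J$ is fixed, the conditional mean of the jump of $\widehat\Upsilon_0$ at $\tau_j$ is*
$$
\delta\,\mu'(u_j)\,\frac{\mathbb E_{u_j}[Z^2]}{\mathbb E_{u_j}|Z|}+o_{\mathbb P}(\delta),
$$
*where $u_j$ is the $(j/J)$-quantile of $f$.*

The error in (a) is small relative to the scale of $G_n$, so the theorem describes the shape of the expected plot even as it collapses. By (b), with a fixed number of bins the expected plot becomes flat for every $\mu$.

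**Theorem 2 (IMSE).** *Let Assumptions 1 and 3 and condition (3) hold, and let $J\to\infty$.*

*(a) $\mathsf{IMSE}_0$ is $O_{\mathbb P}$ of expression (2). For $\mu(x)=M\pi^{-2}\cos(\pi x)$, it is also at least a positive constant times (2), w.p.a. 1.*

*(b) $\mathsf{IMSE}_1=O_{\mathbb P}\big(J^{-4}+J/n+(n\delta^2)^{-1}\big)$.*

*(c) Fix any sequence of designs satisfying Assumption 1, and let the errors be i.i.d. standard normal and independent of $\mathbf X$. There is $c'>0$ such that, for large $n$ and every estimator $\widetilde\Upsilon$,*
$$
\sup_{\mu\in\mathcal M,\ \alpha}\ \mathbb P\Big[\int_0^1(\widetilde\Upsilon-\Upsilon)^2\ge c'\Big(n^{-4/5}+\min\Big\{1,\frac1{n\delta^2}\Big\}\Big)\Big]\ge c',
$$
*where $\alpha_i$ ranges over functions of $\mathbf x_i$.*

**Theorem 3 (Uniform Inference).** *Let Assumption 1 hold, with any sequence $\delta\in(0,1]$. If $J(\log n)^3/\sqrt n\to0$ and $n\log n/J^4\to0$, then*
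$$
\mathbb P\big[\Upsilon(x)\in\widehat I(x)\ \text{for all }x\in[0,1]\big]\to1-\gamma .
$$
*Moreover, $\widehat s(x)^2\asymp(J+\delta^{-2})/n$ uniformly in $x$, w.p.a. 1.*

All three theorems continue to hold with time effects in the model and the regression, provided $x_{it}$ has the same marginal law in every period (Section A.4).

## 5. Conclusion

With fixed effects, the difference between adjacent dots of a binscatter is identified by units that cross a cutoff. When moves are short, it reflects the distance those units travel and not the distance between the dots. The plot can then understate the slope and show curvature that comes from the distribution of the regressor. We suggest plotting the spline with the band of Section 3, and checking any dots against a binscatter of $x$ on itself.

Our theorems concern short panels with bounded moves. CCFF's application has a long panel, weights, and further controls. The pattern in their Figure 5 is the one Theorem 1 predicts, but we have not reanalyzed the data and do not claim that attenuation is its only cause.

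## Appendix

### A.1 Setup and Notation

Assumption 1 and condition (3) hold throughout. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $J$, or $\delta$, and $\lesssim_{\mathbb P}$ denotes a bound in probability. Put $h=1/J$. The norm $\|\cdot\|$ is the $L^2[0,1]$, Euclidean, or spectral norm, according to context. Write $\|g\|_\circ=\min_{a\in\mathbb R}\|g-a\|$ and $\operatorname{osc}g=\sup g-\inf g$.

**The within criterion.** Let $\nu$ be the law with density $k$, and let $\widehat\nu$ be the empirical law of the $nT(T-1)$ within-unit ordered pairs. Both are supported on the strip $|u-v|\le\delta$. The pairs that straddle any given point have $\nu$-mass $O(\delta)$. With $Dg(u,v)=g(v)-g(u)$, define
$$
\mathcal E(g,\phi)=\frac12\int Dg\,D\phi\,d\nu,\qquad
\widehat{\mathcal E}(g,\phi)=\frac12\int Dg\,D\phi\,d\widehat\nu=\frac1{n(T-1)}\sum_i\widetilde{\mathbf g}_i'\widetilde{\boldsymbol\phi}_i ,
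$$
where $\widetilde{\mathbf g}_i$ is the demeaned vector $(g(x_{it}))_{t\le T}$. Write $\mathcal E(g)=\mathcal E(g,g)$. Population integrals treat the partition as fixed.

Let $P$ and $\widehat P$ be the projections onto $\mathcal S_p$ for these two forms, defined up to constants. Let $\ell_x(g)=g(x)-(nT)^{-1}\sum_{i,t}g(x_{it})$. Least squares algebra gives
$$
\widehat\Upsilon_p(x)-\Upsilon(x)=\ell_x(\widehat P\mu-\mu)+\ell_x(\widehat\mu_p-\widehat P\mu)+\bar\varepsilon . \tag{A.1}
$$
The first term is the conditional bias. The other two are linear in the errors.

**The partition.** The marginal density $f_n$ of $\nu$ lies in $[c^2,2C]$. Let $F_n$ be its distribution function. There are almost surely no ties, so the Dvoretzky–Kiefer–Wolfowitz inequality, applied period by period, gives
$$
\max_j|F_n(\tau_j)-j/J|=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(h). \tag{A.2}
$$
Thus all bins have length $\asymp h$ w.p.a. 1, and we work on this event.

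A *cell* is a nonempty intersection of some $\mathcal B_j\times\mathcal B_l$ with the strip, excluding $j=l$ when $p=0$. For $g\in\mathcal S_p$, the function $Dg$ vanishes on the rest of the strip. Let $\omega_{jl}(g)$ be the supremum of $|Dg|$ on cell $(j,l)$, and let $L$ be the number of cells. Define
$$
m=\begin{cases}h^2/\delta,&\delta\ge h,\\ h,&\delta<h,\ p=1,\\ \delta,&\delta<h,\ p=0,\end{cases}
\qquad
\eta=\sqrt{\frac{\log(1/m)}{nm}} .
$$
Each cell has $\nu$-mass $O(m)$. Since $L\lesssim J\max\{1,J\delta\}$, we have $Lm\lesssim1$, and $Lm\lesssim\min\{1,J\delta\}$ when $p=0$. Condition (3) gives $\eta\to0$.

**Interpolation.** Let $I_0g$ take the value $g(\tau_{j-1})$ on $\mathcal B_j$, and let $I_1g$ be the linear interpolant at the cutoffs. Put $r=\mu-I_p\mu$, except that $r=\mu$ when $p=0$ and $\delta<h$. Then $\mu-r\in\mathcal S_p$, and on the strip
$$
|Dr|\lesssim\rho:=h^p\min\{h,\delta\}.
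$$
Finally, set $V_0=J+\min\{1,J\delta\}\delta^{-2}$ and $V_1=J+\delta^{-2}$.

### A.2 Preliminary Lemmas

The first lemma says that $\mathcal E$ controls derivatives at scales above $\delta$ and levels at scales below $\delta$.

**Lemma 1 (Two Scales).** *We have $\mathcal E(g)\lesssim\|g\|^2$, and $\mathcal E(g)\lesssim\delta^2\|g'\|^2$ for $g\in H^1$. Conversely, every $g\in L^2$ can be written as $g_1+g_2$ with $g_1\in H^1$ and $\delta^2\|g_1'\|^2+\|g_2\|^2\lesssim\mathcal E(g)$. In particular, $\|g\|_\circ^2\lesssim\delta^{-2}\mathcal E(g)$.*

**Lemma 2 (Basis).** *Let $g\in\mathcal S_p$.*

*(i) $m\sum_{\rm cells}\omega_{jl}(g)^2\lesssim\mathcal E(g)$ and $(\operatorname{osc}g)^2\lesssim V_p\,\mathcal E(g)$.*

*(ii) If $p=1$, then $\max\omega_{jl}(g)^2\lesssim J\mathcal E(g)$.*

*(iii) If $p=0$ and $J\delta=O(1)$, then $\mathcal E(g)\asymp\delta\sum_j[g]_j^2$, where $[g]_j$ is the jump of $g$ at $\tau_j$.*

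**Lemma 3 (Sampling).** *Uniformly over nonconstant $g\in\mathcal S_p$, $\widehat{\mathcal E}(g)/\mathcal E(g)=1+O_{\mathbb P}(\eta)$. Also, $\mathcal E(\widehat P\mu-P\mu)\lesssim_{\mathbb P}\eta^2\rho^2Lm$.*

**Lemma 4 (Variance).** *Let $J\to\infty$. W.p.a. 1 and uniformly in $x$, the supremum of $\ell_x(g)^2/\widehat{\mathcal E}(g)$ over nonconstant $g\in\mathcal S_p$ is $\asymp V_p$, and the conditional variance of (A.1) is $\asymp V_p/n$.*

**Lemma 5 (Approximation Error).** *Under Assumption 3, $\|\mu-P\mu\|_\circ\lesssim\rho+\rho^2/\delta^2$. If $p=0$ and $\mu(x)=M\pi^{-2}\cos(\pi x)$, then $\|\mu-P\mu\|_\circ\gtrsim\rho^2/\delta^2$, and $\|\mu-g\|_\circ\gtrsim h$ for every $g\in\mathcal S_0$.*

The term $\rho^2/\delta^2$ separates the two estimators. It equals $\min\{1,(J\delta)^{-2}\}$ when $p=0$, and is at most $h^2$ when $p=1$.

### A.3 Proofs

#### Proof of Lemma 1

The first bound follows from $(Dg)^2\le2g(u)^2+2g(v)^2$. The second follows from $(Dg)^2\le\delta|\int_u^vg'^2|$ and the bound on the straddling mass.

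For the converse, divide $[0,1]$ into equal blocks $U_l$ of length between $c\delta/4$ and $c\delta/2$. Let $\bar g_l$ be the mean of $g$ on $U_l$. Since $k\ge c/\delta$ on $(U_l\cup U_{l+1})^2$,
$$
\sum_l\int_{U_l}(g-\bar g_l)^2+\delta\sum_l(\bar g_{l+1}-\bar g_l)^2\lesssim\mathcal E(g). \tag{A.3}
$$
Let $g_1$ interpolate the values $\bar g_l$ linearly between block midpoints and be constant beyond the outer midpoints. Both $\delta^2\|g_1'\|^2$ and $\|g-g_1\|^2$ are bounded by a constant times the left side of (A.3). Finally, $\|g\|_\circ\le\|g_1'\|+\|g_2\|$. ∎

#### Proof of Lemma 2

For (iii), a pair in the strip straddles boundedly many cutoffs, and each cutoff is straddled with mass $O(\delta)$. This gives the upper bound. The lower bound holds because $\nu(\mathcal B_j\times\mathcal B_{j+1})\gtrsim\delta$.

Suppose $\delta<h$ and $p=0$. Then $\sum\omega_{jl}^2\lesssim\sum[g]_j^2$ and $(\operatorname{osc}g)^2\le J\sum[g]_j^2$, so (i) follows from (iii).

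Suppose $\delta<h$ and $p=1$. Pairs within a single bin give $\mathcal E(g)\gtrsim\delta^2\|g'\|^2$. Each $\omega_{jl}$ is at most $\delta$ times the largest absolute slope on the boundedly many bins from $j$ to $l$. Hence $h\sum\omega_{jl}^2\lesssim\delta^2\|g'\|^2$. Together with $\operatorname{osc}g\le\|g'\|$, this proves (i) and (ii).

Suppose $\delta\ge h$, and decompose $g$ by Lemma 1. Since $g$ is affine on each bin,
$$
t_j:=\sup_{\mathcal B_j}|g-g_1(\tau_j)|^2\lesssim\frac1h\int_{\mathcal B_j}|g-g_1(\tau_j)|^2\lesssim\frac1h\int_{\mathcal B_j}g_2^2+h\int_{\mathcal B_j}g_1'^2 .
$$
Thus $\sum_jt_j\lesssim J\mathcal E(g)$. For every cell,
$$
\omega_{jl}^2\lesssim t_j+t_l+\delta\Big|\int_{\tau_j}^{\tau_l}g_1'^2\Big| .
$$
This gives (ii), because $\delta^{-1}\le J$. Each bin enters $O(\delta/h)$ cells, and each point lies between $\tau_j$ and $\tau_l$ for $O(\delta^2/h^2)$ cells. Summing gives $\sum\omega_{jl}^2\lesssim(\delta/h^2)\mathcal E(g)$. Finally, $(\operatorname{osc}g)^2\lesssim\max_jt_j+\|g_1'\|^2\lesssim(J+\delta^{-2})\mathcal E(g)$. ∎

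#### Proof of Lemma 3

Consider the functions $\varphi_1\varphi_2\mathbf 1_R$. Here $\varphi_1$ and $\varphi_2$ lie in the span of $1,u,v,\mu(u),\mu(v)$, and $R$ is the intersection of an axis-parallel rectangle with the strip. Let $\mathcal H$ consist of those that are bounded by one and have $\nu(R)\le C'm$, where $C'm$ bounds the mass of every cell. This class is nonrandom, and it is VC-subgraph with a universal index.

For such a class, with variances at most $\sigma^2\le1$, Corollary 5.1 of Chernozhukov, Chetverikov, and Kato (2014) bounds the expected supremum of the centered sample mean by a constant times $\sigma\sqrt{\log(2/\sigma)/n}+\log(2/\sigma)/n$. Apply this to each ordered pair of periods, whose law is at most $T(T-1)\nu$. We obtain
$$
\sup_{\varphi\in\mathcal H}\Big|\int\varphi\,d(\widehat\nu-\nu)\Big|\lesssim_{\mathbb P}m\eta. \tag{A.4}
$$
Now sum over cells, and use the Cauchy–Schwarz inequality and Lemma 2(i). Uniformly over $g,\phi\in\mathcal S_p$,
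$$
\begin{aligned}
|(\widehat{\mathcal E}-\mathcal E)(\phi,g)|&\lesssim_{\mathbb P}m\eta\sum\omega_{jl}(\phi)\,\omega_{jl}(g)\lesssim\eta\sqrt{\mathcal E(\phi)\mathcal E(g)},\\
|(\widehat{\mathcal E}-\mathcal E)(r,g)|&\lesssim_{\mathbb P}m\eta\rho\sum\omega_{jl}(g)\lesssim\eta\rho\sqrt{Lm\,\mathcal E(g)}.
\end{aligned}\tag{A.5}
$$
The first line proves the first claim.

The same summation gives $\mathcal E(Pr)=\mathcal E(r,Pr)\lesssim\rho\sqrt{Lm\,\mathcal E(Pr)}$, so $\mathcal E(Pr)\lesssim\rho^2Lm$. For $g=\widehat P\mu-P\mu=\widehat Pr-Pr$, the two sets of normal equations give
$$
\widehat{\mathcal E}(g)=(\widehat{\mathcal E}-\mathcal E)(r-Pr,g)\lesssim_{\mathbb P}\eta\rho\sqrt{Lm\,\mathcal E(g)} .
$$
The second claim now follows from the first. ∎

#### Proof of Lemma 4

By Lemma 3 we may replace $\widehat{\mathcal E}$ by $\mathcal E$ in the supremum. The upper bound follows from Lemma 2(i).

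For the lower bound we use two test functions. Some bin indicator ($p=0$) or hat function ($p=1$) is at least $1/2$ at $x$. Its sample mean and its value of $\mathcal E$ are both $O(h)$, so the supremum is $\gtrsim J$.

Next take $g=I_p(|\cdot-x|)$. Then $g(x)=O(h)$, while the sample mean of $g$ is $\gtrsim1$, since the bins have comparable lengths and counts. If $p=1$ or $\delta\ge h$, then $|Dg|\lesssim\delta$ on the strip, so $\mathcal E(g)\lesssim\delta^2$. Otherwise Lemma 2(iii) gives $\mathcal E(g)\lesssim\delta/J$. This yields the second term of $V_p$.

Let $g_x\in\mathcal S_p$ satisfy $\widehat{\mathcal E}(g_x,\cdot)=\ell_x$ on $\mathcal S_p$. The supremum equals $\widehat{\mathcal E}(g_x)$, and
$$
\ell_x(\widehat\mu_p-\widehat P\mu)=\frac1{n(T-1)}\sum_i\widetilde{\mathbf g}_{x,i}'\boldsymbol\varepsilon_i .
$$
This has conditional variance $\asymp\widehat{\mathcal E}(g_x)/n$. The conditional variance of $\bar\varepsilon$ is $O(1/n)=o(V_p/n)$. ∎

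#### Proof of Lemma 5

**Step 1: A local approximation to $\mathcal E$.** Let $\phi\in H^2$ satisfy $\phi'(0)=\phi'(1)=0$. Then $\|\phi'\|\le\|\phi''\|$. On the boundary layer, meaning the points within $C\delta$ of $\{0,1\}$, the $L^2$ norm of $\phi'$ is $O(\delta\|\phi''\|)$. Put $H(w)=\int_{|t-w|\le\delta}|\phi''(t)|\,dt$, so that $\|H\|\le2\delta\|\phi''\|$.

By symmetry of $k$, we have $\mathcal E(\phi,g)=-\int g(u)\int D\phi\,k\,dv\,du$. The inner integral is $\phi'(u)d(u)+O(\delta H(u))$. Now $|d|\lesssim\delta$ on the boundary layer and $|d|\lesssim\delta^2$ elsewhere. Hence
$$
|\mathcal E(\phi,g)|\lesssim\delta^2\|\phi''\|\,\|g\|_\circ\qquad\text{for }g\in L^2. \tag{A.6}
$$

For the rest of this step let $C\delta\le1/4$. Define
$$
K(w)=\iint_{u<w\le v}(v-u)\,k(u,v)\,du\,dv .
$$
By symmetry, $K(w)=\int_0^wd(u)\,du$. Also $K\lesssim\delta^2$ everywhere, and $K\gtrsim\delta^2$ off the boundary layer. Let $\bar K$ equal $K/\delta^2$ off the layer and be extended continuously by constants. Then $\bar K\asymp1$, and $|\bar K'|\lesssim1$ by Assumption 3.

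For $g\in H^1$, write $Dg=\int_u^vg'$ and apply Fubini's theorem:
$$
\mathcal E(\phi,g)=\int g'(w)\iint_{u<w\le v}D\phi\,k\,du\,dv\,dw=\int g'(w)\big[K(w)\phi'(w)+O(\delta^2H(w))\big]dw .
$$
The difference $K-\delta^2\bar K$ is $O(\delta^2)$ and vanishes off the layer. Therefore
$$
\Big|\mathcal E(\phi,g)-\delta^2\int\bar K\phi'g'\Big|\lesssim\delta^3\|\phi''\|\,\|g'\|. \tag{A.7}
$$

**Step 2: Upper bound.** Let $e=\mu-P\mu$, so $\mathcal E(e)\le\mathcal E(r)\lesssim\rho^2$. If $C\delta>1/4$, Lemma 1 already gives $\|e\|_\circ\lesssim\rho$. Otherwise write $e=e_1+e_2$ with $\delta\|e_1'\|+\|e_2\|\lesssim\rho$. Choose the free constant in $e$ so that $\int e_1=0$.

Define $\phi$ by $\phi'(w)=-\bar K(w)^{-1}\int_0^we_1$. Then $\phi'(0)=\phi'(1)=0$ and $\|\phi''\|\lesssim\|e_1\|$. Integration by parts gives $\int\bar K\phi'e_1'=\|e_1\|^2$. Applying (A.7) to $e_1$ and (A.6) to $e_2$,
$$
\delta^2\|e_1\|^2\lesssim|\mathcal E(\phi,e)|+\delta^2\rho\,\|\phi''\| .
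$$

The standard interpolation bounds are
$$
\|\phi-I_0\phi\|\lesssim h\|\phi'\|,\qquad\|\phi-I_1\phi\|+h\|(\phi-I_1\phi)'\|\lesssim h^2\|\phi''\|.
$$
By Lemma 1, some $g\in\mathcal S_p$ therefore satisfies $\mathcal E(\phi-g)\lesssim\rho^2\|\phi''\|^2$; when $p=0$ and $\delta<h$, take $g=0$. Since $\mathcal E(g,e)=0$, we get $|\mathcal E(\phi,e)|\lesssim\rho^2\|\phi''\|$. It follows that $\|e_1\|\lesssim\rho^2/\delta^2+\rho$, which proves the upper bound.

**Step 3: Lower bounds.** For the cosine, $|\mu'|\gtrsim1$ on $[1/4,3/4]$. Hence $\min_a\int_I(\mu-a)^2\gtrsim|I|^3$ for every interval $I\subset[1/4,3/4]$. By Jensen's inequality, a step function with $R$ pieces has squared distance $\gtrsim R^{-2}$ from $\mu$. Taking $R=J$ proves the last claim.

The common refinement of the bins and the blocks $U_l$ has $O(1/\rho)$ pieces, so (A.3) gives $\mathcal E(e)\gtrsim\rho^2$. Since $\mu'(0)=\mu'(1)=0$, (A.6) gives $\mathcal E(e)=\mathcal E(\mu,e)\lesssim\delta^2\|e\|_\circ$. ∎

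#### Proof of Theorem 1

The conditional mean in (a) is $\widehat P\mu(x)-\widehat P\mu(0)$. Assumption 1 implies that $\mathbb E_u[Z^2]$ is bounded away from zero. By passing to subsequences, we may suppose that $J\delta$ either diverges or is bounded.

**Step 1: Divergent $J\delta$.** By Lemmas 2 and 3, and since $\widehat{\mathcal E}(\widehat Pr)\le\widehat{\mathcal E}(r)\lesssim h^2$,
$$
\operatorname{osc}(\widehat P\mu-\mu)\le\operatorname{osc}\widehat Pr+\operatorname{osc}r\lesssim_{\mathbb P}h\sqrt{J+\delta^{-2}}\to0 .
$$
Also $0\le\psi(d)-d^2\le1/4$, so $A(J\delta f(u),u)\to1$ uniformly. This proves the first claim of (a) in this case.

**Step 2: An approximate solution for bounded $J\delta$.** The function
$$
\bar A(\lambda,u):=\frac{A(\lambda,u)}\lambda=\frac{\mathbb E_u[Z^2]}{\mathbb E_u\sum_l(|Z|-|l|/\lambda)_+}
$$
does not depend on $\lambda$ for $\lambda\le1$. It is bounded and uniformly continuous on bounded sets. Put $\lambda_j=J\delta f(\tau_j)$ and $\bar A_j=\bar A(\lambda_j,\tau_j)$. Let $g^*\in\mathcal S_0$ have $g^*(0)=0$ and jumps
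$$
[g^*]_j=\delta\bar A_j\,\mu'(\tau_j).
$$
Its residuals in the population normal equations are $R_j=\mathcal E(\mu-g^*,\mathbf 1\{\cdot\ge\tau_j\})$. A pair in the strip straddles boundedly many cutoffs, so $|R_j|\lesssim\delta^2$ for all $j$.

We claim that $R_j=o_{\mathbb P}(\delta^2)$ uniformly over cutoffs in any compact subset of $(0,1)$. Substituting $u=\tau_j-\delta s$ and $v=u+\delta z$ gives
$$
R_j=\delta\int_0^1\!\!\int_0^z(D\mu-Dg^*)(u,v)\;\delta k(u,v)\,ds\,dz .
$$
Here $D\mu=\delta z\mu'(\tau_j)+O(\delta^2)$. By uniform continuity, $Dg^*=\delta(\bar A_j\mu'(\tau_j)+o(1))N$, where $N=O(1)$ counts the cutoffs in $(u,v]$.

Assumption 2 gives $f_n\to f$ locally uniformly. If $J\to\infty$, (A.2) therefore gives $(\tau_{j+l}-\tau_j)/\delta=(1+o_{\mathbb P}(1))\,l/\lambda_j$, uniformly over these $j$ and bounded $l$. Outside a set of $(s,z)$ of measure $o_{\mathbb P}(1)$, it follows that
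$$
N=\#\{l\in\mathbb Z:\ -s<l/\lambda_j\le z-s\}.
$$
If $J$ is fixed, both sides equal one w.p.a. 1. The integral of the right side over $s\in(0,z)$ is $\sum_l(z-|l|/\lambda_j)_+$. Since $\delta k\le C$, Assumption 2 now gives
$$
R_j=\delta^2f(\tau_j)\mu'(\tau_j)\int_0^1\Big[z^2-\bar A_j\sum_l(z-|l|/\lambda_j)_+\Big]q(z|\tau_j)\,dz+o_{\mathbb P}(\delta^2).
$$
The integral is zero by the definition of $\bar A_j$ and the symmetry of $q$. This proves the claim.

The share of cutoffs outside the compact set can be made arbitrarily small. Hence $\sum_jR_j^2=o_{\mathbb P}(J\delta^4)$.

**Step 3: Stability.** For $g=P\mu-g^*$, Lemma 2(iii) gives
$$
\delta\sum_j[g]_j^2\lesssim\mathcal E(g)=\mathcal E(\mu-g^*,g)=\sum_j[g]_jR_j ,
$$
so $\sum_j[g]_j^2=o_{\mathbb P}(J\delta^2)$. Lemmas 2(iii) and 3 give $\sum_j[\widehat P\mu-P\mu]_j^2\lesssim_{\mathbb P}\eta^2J\delta^2$. By the Cauchy–Schwarz inequality,
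$$
\sum_j\big|[\widehat P\mu-g^*]_j\big|=o_{\mathbb P}(J\delta).
$$

Let $F$ be the distribution function of $f$. By (A.2), $\max_j|\tau_j-F^{-1}(j/J)|\to0$ in probability. For fixed $J$ this proves (b). For $J\to\infty$, the function $g^*/(J\delta)$ is a Riemann sum with bounded, equicontinuous integrands. Uniformly in $x$,
$$
\frac{g^*(x)}{J\delta}=\int_0^x\bar A(J\delta f(u),u)\,\mu'(u)f(u)\,du+o_{\mathbb P}(1)=\frac{G_n(x)}{J\delta}+o_{\mathbb P}(1).
$$
This proves the first claim of (a). The second follows from Lemma 4, because $V_0/n\to0$ when $n\delta^2\to\infty$. ∎

#### Proof of Theorem 2

**Parts (a) and (b).** Lemma 4 gives the variance terms. Let $\widehat e=\widehat P\mu-\mu$, so the bias is $b(x)=\ell_x(\widehat e)$. We have
$$
\|\widehat e\|_\circ\le\|b\|\lesssim\|\widehat e\|_\circ+h^{p+1}.
$$
For the second inequality, note that $\widehat e-\int\widehat e$ is uniformly within $O(h^{p+1})$ of some $g\in\mathcal S_p$. The sample mean of $|g|$ is $\lesssim h\sum_j\sup_{\mathcal B_j}|g|\lesssim\|g\|$.

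By Lemmas 1 and 3, $\|\widehat P\mu-P\mu\|_\circ^2\lesssim_{\mathbb P}\zeta:=\eta^2\rho^2/\delta^2$. There are three cases.

- If $\delta\ge h$, then $\zeta\lesssim\log J/(n\delta)=o(V_p/n)$, because $V_p\ge2\sqrt J/\delta$.
- If $\delta<h$ and $p=1$, then $\zeta=\log J/(nJ)=o(V_1/n)$.
- If $\delta<h$ and $p=0$, then $\zeta=\eta^2\to0$, while $\rho^2/\delta^2=1$.

In each case $\zeta=o(V_p/n+\rho^4/\delta^4)$. The upper and lower bounds now follow from Lemma 5.

**Part (c).** It suffices to prove the bound for each of the two terms separately.

First compare $(\mu,\alpha_i)=(0,0)$ with $\mu(x)=\theta x$ and $\alpha_i=-\theta\bar x_i$, where $\theta=\min\{M,(n\delta^2)^{-1/2}\}$. The Kullback–Leibler divergence is $\frac12\theta^2\,\mathbb E\sum_{i,t}(x_{it}-\bar x_i)^2\le T/2$. For every $\mathbf X$, the two targets are known functions at $L^2$ distance at least $\theta/\sqrt{12}$. Choosing the target nearer to $\widetilde\Upsilon$ defines a test. Every test errs with probability at least $e^{-T/2}/4$ under one of the hypotheses (Tsybakov, 2009, Theorem 2.2). This gives the term $\min\{1,(n\delta^2)^{-1}\}$.

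Next set $\alpha_i=0$ and use the construction in Tsybakov (2009, Section 2.6.1). Take $R\asymp n^{1/5}$ disjoint smooth bumps of height $aR^{-2}$. For small $a$, their sums include at least $2^{R/8}$ elements of $\mathcal M$ with pairwise distances $\gtrsim aR^{-2}$. Since $f_n\le2C$, the divergences are $O(na^2R^{-4})=O(a^2R)$. Fano's inequality gives the term $n^{-4/5}$. ∎

#### Proof of Theorem 3

The rate conditions imply (3) for $p=1$. We argue conditionally on $\mathbf X$, on the event that the bins have length $\asymp h$ and $\widehat{\mathcal E}\asymp\mathcal E$ on $\mathcal S_1$.

**Step 1: Standardization.** Put
$$
\mathbf z_i=\widehat{\mathbf Q}^{-1/2}\widetilde{\mathbf B}_i'\boldsymbol\varepsilon_i,\qquad\mathbf S=\sum_i\mathbf z_i,\qquad\boldsymbol\Gamma=\mathbb V[\mathbf S|\mathbf X].
$$
The eigenvalues of $\boldsymbol\Gamma$ are $\asymp1$, so $\|\mathbf S\|=O_{\mathbb P}(\sqrt J)$. Lemma 2(ii) gives a leverage bound that does not involve $\delta$:
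$$
\max_i\big\|\widetilde{\mathbf B}_i\widehat{\mathbf Q}^{-1/2}\big\|^2\lesssim J/n. \tag{A.8}
$$
Let $\mathbf w(x)=\widehat{\mathbf Q}^{-1/2}\mathbf l(x)$, $s(x)=\|\boldsymbol\Gamma^{1/2}\mathbf w(x)\|$, and $\mathbf u(x)=\mathbf w(x)/s(x)$. By Lemma 4, $s(x)^2\asymp\|\mathbf w(x)\|^2\asymp V_1/n$. Since $\mathbf w$ is continuous and affine on each bin, $\mathbf u$ is $O(J)$-Lipschitz.

The bias in (A.1) is $\ell_x(\widehat Pr)-\ell_x(r)$. It is $O(h^2\sqrt{V_1})$ by Lemma 4. Hence, uniformly in $x$,
$$
\frac{\widehat\Upsilon_1(x)-\Upsilon(x)}{s(x)}=\mathbf u(x)'\mathbf S+O_{\mathbb P}\big(\sqrt n\,h^2+J^{-1/2}\big).
$$
The remainder is $o_{\mathbb P}((\log n)^{-1/2})$.

**Step 2: Variance estimation.** Define $\widehat{\mathbf z}_i$ by replacing $\boldsymbol\varepsilon_i$ with $\widehat{\boldsymbol\varepsilon}_i$, and let $\widehat{\boldsymbol\Gamma}=\sum_i\widehat{\mathbf z}_i\widehat{\mathbf z}_i'$. By (A.8), the expected squared Frobenius norm of $\sum_i\mathbf z_i\mathbf z_i'-\boldsymbol\Gamma$ is at most $\sum_i\mathbb E[\|\mathbf z_i\|^4|\mathbf X]\lesssim J^2/n$. Also
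$$
\sum_i\|\widehat{\mathbf z}_i-\mathbf z_i\|^2\lesssim J\,\widehat{\mathcal E}(\widehat\mu_1-\mu)\lesssim J\big(\|\mathbf S\|^2/n+h^4\big)=O_{\mathbb P}(J^2/n).
$$
Thus $\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|=O_{\mathbb P}(J/\sqrt n)$, and $\sup_x|\widehat s(x)/s(x)-1|$ has the same order. This proves the claim about $\widehat s$.

**Step 3: Gaussian approximation.** Let $\mathcal G=\{0,1/n,\dots,1\}$. Restricting $\sup_x|\mathbf u(x)'\mathbf S|$ to $\mathcal G$ changes it by $O_{\mathbb P}(J^{3/2}/n)=o_{\mathbb P}(n^{-1/4})$.

We use Proposition 2.1 of Chernozhukov, Chetverikov, and Kato (2017). It concerns independent centered vectors $Y_i\in\mathbb R^q$ such that, for all $i$, all coordinates $j$, and $a=1,2$,
$$
\frac1n\sum_i\mathbb EY_{ij}^2=1,\qquad\frac1n\sum_i\mathbb E|Y_{ij}|^{2+a}\le B^a,\qquad\mathbb E\max_j|Y_{ij}/B|^4\le2,
$$
where $B\ge1$. The probability that $n^{-1/2}\sum_iY_i$ lies in a rectangle then differs from its Gaussian counterpart by at most a constant times
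$$
\big(B^2\log^7(qn)/n\big)^{1/6}+\big(B^2\log^3(qn)/\sqrt n\big)^{1/3}.
$$

Take $Y_{ix}=\sqrt n\,\mathbf u(x)'\mathbf z_i$ for $x\in\mathcal G$. Then $Y_{ix}=\mathbf a_{ix}'\boldsymbol\varepsilon_i$, with $\|\mathbf a_{ix}\|\lesssim\sqrt J$ and $n^{-1}\sum_i\|\mathbf a_{ix}\|^2=\|\mathbf u(x)\|^2\lesssim1$. The conditions hold with $B\asymp\sqrt J$, and the error tends to zero.

Let $W=\max_{x\in\mathcal G}|\mathbf u(x)'\boldsymbol\Gamma^{1/2}\mathbf N|$, which is $O_{\mathbb P}(\sqrt{\log n})$. Nazarov's inequality (Lemma A.1 of the same paper) gives $\sup_t\mathbb P[|W-t|\le a\mid\mathbf X]\lesssim a\sqrt{\log n}$ for $a>0$. Errors of order $o_{\mathbb P}((\log n)^{-1/2})$ are therefore negligible. This covers the error from Studentizing, which is $O_{\mathbb P}(J\sqrt{\log n/n})$. Hence the conditional law of $\sup_x|\widehat\Upsilon_1(x)-\Upsilon(x)|/\widehat s(x)$ is within Kolmogorov distance $o(1)$ of that of $W$.

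**Step 4: The critical value.** Given the data, the simulated process has the law of $\mathbf v(x)'\mathbf N$, where $\mathbf v(x)=\widehat{\boldsymbol\Gamma}^{1/2}\mathbf w(x)/\widehat s(x)$. The matrix square root is Lipschitz on matrices with eigenvalues bounded away from zero. Step 2 therefore gives
$$
\sup_x\|\mathbf v(x)-\boldsymbol\Gamma^{1/2}\mathbf u(x)\|=O_{\mathbb P}(J/\sqrt n),
$$
and $\mathbf v$ is $O(J)$-Lipschitz w.p.a. 1. By discretization and the Gaussian maximal inequality,
$$
\sup_x|\mathbf v(x)'\mathbf N|-W=O_{\mathbb P}\big(J\sqrt{\log n/n}+J^{3/2}/n\big)=o_{\mathbb P}\big((\log n)^{-1/2}\big).
$$
By Nazarov's inequality again, the simulated distribution function is uniformly within $o_{\mathbb P}(1)$ of that of $W$ given $\mathbf X$, which is continuous. For every small $a>0$, the critical value $\widehat{\mathfrak c}$ thus lies between the $(1-\gamma-a)$- and $(1-\gamma+a)$-quantiles of $W$, w.p.a. 1. Step 3 completes the proof. ∎

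### A.4 Time Effects

Add time effects to the model and the regression, and add their average to $\Upsilon$ and its estimators. Two-way demeaning replaces $\widehat{\mathcal E}(g,\phi)$ by
$$
\widehat{\mathcal E}(g,\phi)-\frac1{2T(T-1)}\sum_{s\ne t}\bar D_{st}(g)\bar D_{st}(\phi),\qquad\bar D_{st}(g)=\frac1n\sum_iDg(x_{is},x_{it}).
$$
If all periods have the same marginal law, the population mean of $Dg$ is zero for each pair of periods. The bound (A.4), which was proved pair by pair, then gives $|\bar D_{st}(g)|\lesssim_{\mathbb P}\eta\sqrt{Lm\,\mathcal E(g)}$ uniformly over $\mathcal S_p$. Also $|\bar D_{st}(r)|\lesssim\rho$. Hence (A.5) holds for the new form, and so do Lemmas 3 and 4 and Theorems 1 and 2.

For Theorem 3, demean $\widetilde{\mathbf B}_i$ both ways. This at most doubles $\max_i\|\widetilde{\mathbf g}_i\|$, so (A.8) still holds. The residuals now involve the period means of the errors, which are $O_{\mathbb P}(n^{-1/2})$. They add $O_{\mathbb P}(J/n)$ to the bound on $\sum_i\|\widehat{\mathbf z}_i-\mathbf z_i\|^2$, and the rest of the proof is unchanged.
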